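# WHEN WALKS REPLACE MARGINALIZATION: A SHORT PROOF OF THE DAG–GAUSSIAN REPLICATION GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor who receives conditional-independence (CI) answers from sources with unknown Yes/No conventions may have to repeat questions to align those sources. Anonymous (2027) constructs an audit on $n$ variables that needs no repeated answer when the truth comes from a DAG, but needs exactly $\lfloor n/4\rfloor$ when it comes from a regular Gaussian. The hard step is to show that two DAGs of any size cannot disagree, within a quartet of variables, on exactly four specified CI statements or on exactly the other twenty. We give a short, self-contained proof of both results at full strength. We obtain four inference rules by cutting and joining walks, and each exclusion then takes three steps. The proof needs no ancestral graphs, graphoid calculus, classification of gaussoids, or chordality theorem. On the Gaussian side, we change one covariance in an integer matrix and check ten expressions by hand.

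## 1 INTRODUCTION

Suppose two hospitals divide between them the 24 elementary CI questions about four variables. Either hospital may have swapped Yes and No throughout its report. With no question in common, their conventions cannot be compared directly. However, two explanations of the reports that disagree about whether the conventions match must disagree on all of one hospital's questions and on none of the other's. If no two causal models differ in that way, the reports already determine the alignment.

Anonymous (2027) found a division of the questions for which this happens with DAGs, however many unqueried variables they contain, but not with regular Gaussians. Taking many copies gives that paper's main result, a linear gap in the number of additional answers required. Its proof passes to an ancestral graph on the quartet and combines several results about graphical independence models. *Can the gap be derived directly from the definition of d-separation?*

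It can. Unqueried vertices play no special role when a walk is cut or joined at a queried vertex, so there is no need to marginalize them. Our contributions are:

- **A direct proof of rigidity.** We derive both exclusions from four rules, each proved in a few lines in the original DAG.
- **A Gaussian witness that can be checked by hand.** Two integer covariance matrices differing in one parameter realize the change that DAGs forbid. This gives the exact linear gap.

## 2 RELATED WORK

Both theorems below are due to Anonymous (2027, Thms. 2 and 3), whose proof is the only earlier one we know. We keep that paper's idea of examining the triples $ABD$ and $ACD$ for the twenty-statement mask, its two Gaussian CI profiles, the symmetry of its second covariance matrix, and its block-diagonal passage from one quartet to many. Our simplification concerns the two exclusions and the Gaussian witness. We assume none of that paper's results, and we do not revisit its general partition formula or stochastic extension.

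The four rules in our Lem. 1 are not new. Rules (R1) and (R2) appear in Magliacane et al. (2016, Lem. 2), and together they express compatibility with an edge trinomial of Boege et al. (2019). Rule (R2) is weak transitivity (Pearl, 1988), and our proof of it is the gluing argument of Sadeghi (2017, Prop. 2). Rules (R3) and (R4) follow from the ancestry rules of Claassen & Heskes (2011), or from ordered stability (Sadeghi, 2017). Rule (R3) is also one half of Lem. 3 of Anonymous (2027). The description of d-separation by walks is standard (Sadeghi, 2017, Sec. 2.3; Forré, 2021). What we add is that these four rules suffice, through short derivations.

## 3 PROBLEM SETUP

We abbreviate the elementary statement $X\perp\!\!\!\perp Y\mid S$ to $XY|S$, and to $XY$ when $S$ is empty. The order of $X$ and $Y$ is immaterial, and $SZ$ means $S\cup\{Z\}$. Given a query set $Q$, the *profile* of a model is the set of statements in $Q$ that hold in it. For a DAG, a statement holds when the d-separation holds in the whole graph. For a regular Gaussian, meaning one with positive-definite covariance, $XY|S$ holds exactly when the conditional covariance $\sigma_{XY|S}$ is zero.

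An *observation graph* $G$ records the pairs $(k,q)$ for which source $k$ answers query $q$. For a family $\mathcal F$ of profiles, a *world* $(I,t)$ consists of a profile $I\in\mathcal F$ and a polarity $t_k\in\{0,1\}$ for each source. The report on $(k,q)$ is
$$\mathbf 1\{q\in I\}\oplus t_k .$$
Relative polarity is *identified* if any two worlds with equal reports agree on every $t_k\oplus t_\ell$. The *replication cost* $\mathsf A_{\mathcal F}(G)$ is the fewest source–query pairs whose addition to $G$ gives identification. Any missing pair may be added.

## 4 WALK ARGUMENTS FOR RIGIDITY AND REPLICATION

### 4.1 Two-World Rigidity in Arbitrary DAGs

Let $Q_4$ be the set of 24 elementary statements on $\{A,B,C,D\}$, and let
$$M=\{\,AD|BC,\quad BC,\quad BC|A,\quad BC|D\,\}.$$

**Theorem 1** (Two-world rigidity; Anonymous, 2027, Thm. 2). *Let $I,J\subseteq Q_4$ be the profiles of any two finite DAGs whose vertex sets contain $A,B,C,D$. Then the symmetric difference $I\triangle J$ is neither $M$ nor $Q_4\setminus M$.*

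*Proof sketch.* If the difference is $M$, the profile containing $BC$ contains neither $BC|A$ nor $BC|D$. The other profile contains both, which forces $BC|AD$ and then one of $BD|A$, $CD|A$. The forced statements lie outside $M$, so they pass back to the first profile, where they imply $BC|A$ after all.

If the difference is $Q_4\setminus M$, then conditioning has no effect in one of the profiles. This leaves two possibilities for the other profile, and no DAG produces either. The complete proof is in Apps. B.1 and B.2.

### 4.2 Linear Separation of Replication Costs

Let $n\ge4$ and $s=\lfloor n/4\rfloor$. Among $n$ variables, take disjoint quartets $U_1,\dots,U_s$ and query the 24 elementary statements inside each. Let $M_i$ be the copy of $M$ on $U_i$. In the observation graph $G_n$, source $i\in\{1,\dots,s\}$ answers $M_i$, and source $0$ answers all remaining queries. Write $\mathsf A_{\mathrm{DAG}}$ and $\mathsf A_{\mathrm G}$ for the costs under the families of all DAGs and all regular Gaussians on the $n$ variables.

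**Theorem 2** (Linear separation; Anonymous, 2027, Thm. 3). *For every $n\ge4$,*
$$\mathsf A_{\mathrm{DAG}}(G_n)=0,\qquad \mathsf A_{\mathrm G}(G_n)=\lfloor n/4\rfloor .$$

*Proof sketch.* Reversing source $i$ relative to source $0$ requires a change on $U_i$ that Thm. 1 forbids for DAGs. For Gaussians, moving $x$ from $0$ to $1$ in
$$\Sigma_x=\begin{pmatrix}4&2&2&2\\2&3&x&2\\2&x&3&2\\2&2&2&4\end{pmatrix}\qquad(\text{variable order }A,B,C,D)\tag{1}$$
changes exactly the statements in $M$. This can be done separately on each quartet, so the added answers must connect all $s+1$ sources. The complete proof is in Apps. B.3 and B.4.

**Remark 1** (What the argument removes). The original proof of Thm. 1 uses three auxiliary lemmas, on trivariate antipodes, conditioning squares, and two-world synchronization. It also imports:

- ancestral-graph marginalization (Richardson & Spirtes, 2002);
- ordered upward and downward stability for those graphs (Sadeghi, 2017);
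- the compositional-graphoid rules and singleton transitivity;
- the classification of three-variable gaussoids;
- chordality for DAG marginals (Pearl, 1988; de Waal, 2009).

Here the only auxiliary result is Lem. 1, which is proved from scratch, and every CI statement in the argument is elementary. For the Gaussian witness, one displayed table replaces the evaluation of 48 minors.

## 5 CONCLUSION

The exact gap between DAG and Gaussian replication costs follows from four observations about walks and one symmetric matrix. Because the argument stays in the original DAG, allowing arbitrarily many unqueried variables costs no additional step.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

The appendices contain every proof and calculation. Nothing depends on software or computer enumeration.

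# APPENDIX

## A NOTATION AND THE WALK CRITERION

A *walk* is a sequence of vertices in which consecutive vertices are adjacent. It may repeat vertices and traverse edges in either direction. An interior occurrence of a vertex is a *collider* if the two neighboring edges of the walk both point into it. A walk with endpoints outside $S$ is *$S$-open* if each interior occurrence lies in $S$ exactly when it is a collider. We use d-separation in the standard form
$$XY|S\text{ holds}\iff\text{there is no $S$-open walk from $X$ to $Y$.}\tag{2}$$

**Agreement with the path definition.** Readers who know (2) can skip to App. B. Call a walk *active* if its non-colliders lie outside $S$ and each collider has a directed path, possibly of length zero, to $S$. Pearl's definition of d-separation asks that no active path join $X$ to $Y$.

An active path becomes an $S$-open walk if, at each collider outside $S$, we insert a round trip along a shortest directed path to $S$.

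Conversely, an $S$-open walk is active, and we claim that a shortest active walk from $X$ to $Y$ is a path. It clearly repeats neither endpoint. If it repeats an interior vertex $v$, delete the part between the two occurrences. If the merged occurrence is a non-collider, so was one of the old ones, and hence $v\notin S$. If it is a collider, the old walk contained a stretch $\to v\cdots v\leftarrow$. Following the arrows from the first $v$ leads to a collider, so $v$ has a directed path to $S$. Either way we get a shorter active walk, a contradiction.

## B PROOFS OF RIGIDITY AND LINEAR SEPARATION

### B.1 Four rules from walks

**Lemma 1** (Walk rules). *Let $X,Y,Z,W$ be distinct vertices of a finite DAG, and let $S$ be a set of vertices containing none of $X,Y,Z$.*

- **(R1)** *If $XZ|S$ or $YZ|S$ holds, then $XY|S$ and $XY|SZ$ have the same truth value.*
- **(R2)** *If $XY|S$ and $XY|SZ$ hold, then $XZ|S$ or $YZ|S$ holds.*
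- **(R3)** *If $XY|Z$ and $XY|W$ hold, then $XY$ or $XY|ZW$ holds.*
- **(R4)** *If $Z$ comes after $X$, $Y$ and all of $S$ in a topological order, then $XY|SZ$ implies $XY|S$.*

*Proof.* We use repeatedly that a walk avoiding $Z$ is $S$-open exactly when it is $SZ$-open.

(R1) Suppose an $S$-open or $SZ$-open walk from $X$ to $Y$ visits $Z$. Its parts up to the first visit and from the last visit are $S$-open, so both $XZ|S$ and $YZ|S$ fail. Under the hypothesis, therefore, all such walks avoid $Z$, and the two kinds coincide.

(R2) Suppose both conclusions fail. Take $S$-open walks from $X$ to $Z$ and from $Y$ to $Z$, stop each at its first visit to $Z$, and join them there. The result is $SZ$-open if $Z$ is a collider on it, and $S$-open otherwise. This contradicts the hypothesis.

(R3) Suppose both conclusions fail, so $X$ and $Y$ are joined by a collider-free walk $\tau$ and a $ZW$-open walk $\pi$. The walk $\tau$ visits $Z$, since $XY|Z$ holds. Having no collider, it contains a directed path from $Z$ to an endpoint. Choose a shortest directed path in the DAG from $\{Z,W\}$ to $\{X,Y\}$. By symmetry assume that it runs from $Z$ to $Y$; by minimality it avoids $W$. The walk $\pi$ visits $Z$, since $XY|W$ holds. Follow $\pi$ from $X$ to its first visit to $Z$, and continue along the chosen path. Now $Z$ is a non-collider and the walk is $W$-open, contradicting $XY|W$.

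(R4) The topologically last vertex of an $S$-open walk from $X$ to $Y$ is an endpoint or a collider, so it lies in $\{X,Y\}\cup S$. Such a walk therefore avoids $Z$ and is also $SZ$-open. ∎

### B.2 Excluding the two masks

*Proof of Thm. 1.* **The mask $M$.** Suppose $I\triangle J=M$, and name the profiles so that $BC\in I$. Statements outside $M$ have the same value in both.

1. The statement $AD|BC$ lies in $M$ and $AD|C$ does not, so their values differ in one of the profiles. By (R1), $AB|C$ fails in that profile, and hence in both. Since $BC\in I$, (R1) then gives $AB\notin I$. Our assumptions are invariant under $A\leftrightarrow D$ and under $B\leftrightarrow C$, so $I$ contains none of $AB$, $AC$, $BD$, $CD$.

2. By (R2), $I$ contains neither $BC|A$ nor $BC|D$. Thus $J$ contains both, while $BC\notin J$. By (R3), $BC|AD$ lies in $J$, and hence in $I$.

3. Apply (R2) to $BC|A$ and $BC|AD$ in $J$. One of $BD|A$, $CD|A$ lies in $J$, and hence in $I$. By (R1), $BC|A$ and $BC|AD$ have the same value in $I$. This contradicts step 2.

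**The mask $Q_4\setminus M$.** Suppose $I\triangle J=Q_4\setminus M$, and name the profiles so that $AD\in I$.

1. Let $\{X,Y,Z\}$ be $\{A,B,D\}$ or $\{A,C,D\}$. Every statement on this triple lies in exactly one profile. If a profile contained $XY$ but neither $XZ$ nor $YZ$, it would omit $XY|Z$ by (R2). The other profile would then contain $XZ$ and $XY|Z$ but not $XY$, contrary to (R1). So the three marginal statements cannot split as one against two, and they all lie in $I$ with $AD$. Hence $I$ contains every marginal statement except possibly $BC$.

2. For any distinct $X,Y,Z$ in the quartet, at least one of the pairs $XZ$, $YZ$ differs from $BC$. Induction on $|S|$ using (R1) therefore shows that $XY|S\in I$ exactly when $XY\in I$. So $Q_4\setminus I$ is either empty or consists of the four statements with endpoints $B,C$. Since $J=(Q_4\setminus I)\triangle M$,
$$J=M\qquad\text{or}\qquad J=\{AD|BC,\ BC|AD\}.$$

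3. The first set contains $BC$ and $BC|A$ but neither $AB$ nor $AC$, contrary to (R2). For the second, take a topological order of the DAG inducing $J$. The last of $A,B,C,D$ belongs to the conditioning set of one of the two statements. By (R4) it can be deleted from that set, giving a third statement in $J$, a contradiction. ∎

### B.3 A one-parameter Gaussian witness

The leading principal minors of the matrix (1) are $4,8,12,12$ at $x=0$ and $4,8,16,32$ at $x=1$, so $\Sigma_0$ and $\Sigma_1$ are positive definite. Both are invariant under $A\leftrightarrow D$ and under $B\leftrightarrow C$, which reduces the 24 statements to ten. The Schur-complement identity
$$\sigma_{XY|SZ}=\sigma_{XY|S}-\frac{\sigma_{XZ|S}\,\sigma_{YZ|S}}{\sigma_{ZZ|S}}$$
gives their conditional covariances:

| Pair | Unconditioned | Given one other variable | Given both other variables |
|---|---|---|---|
| $B,C$ | $x$ | $x-1$ | $x-\frac43$ |
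| $A,D$ | $2$ | $\frac23$ | $\frac{2(x-1)}{x+3}$ |
| $A,B$ | $2$ | $2-\frac{2x}{3}$ given $C$; $\;1$ given $D$ | $\frac{3-x}{2}$ |

Reading off the zeros, $\Sigma_0$ has profile $\{BC\}$ and $\Sigma_1$ has profile $\{BC|A,\ BC|D,\ AD|BC\}$. Their symmetric difference is $M$.

### B.4 Counting the additional answers

*Proof of Thm. 2.* For two worlds $(I,t)$ and $(J,t')$, put $h_k=t_k\oplus t'_k$. Their reports agree exactly when
$$\mathbf 1\{q\in I\triangle J\}=h_k\quad\text{for every answered pair }(k,q).\tag{3}$$
Their relative polarities agree exactly when $h$ is constant.

**DAGs.** Suppose (3) holds on $G_n$ and $h_i\ne h_0$ for some $i$. Then, on $U_i$, the profiles differ by $M_i$ or by its complement. Thm. 1 excludes both. So $h$ is constant, and $\mathsf A_{\mathrm{DAG}}(G_n)=0$.

**Gaussians, upper bound.** Ask source $0$ one query from each $M_i$. Then (3) forces $h_i=h_0$ for all $i$, so $s$ additional answers suffice.

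**Gaussians, lower bound.** Regard an added pair $(k,q)$ as an edge between source $k$ and the source that originally answered $q$. Fewer than $s$ edges leave the $s+1$ sources disconnected. Let $h$ be the indicator of a component not containing source $0$.

Make the quartets and any leftover variables mutually independent, with the leftover variables standard normal. In the first world, give every quartet covariance $\Sigma_0$ and set $t=0$. In the second, give $U_i$ covariance $\Sigma_{h_i}$ and set $t'=h$. Both Gaussians are regular, and by App. B.3 their profiles differ by $\bigcup_{i:h_i=1}M_i$. Thus (3) holds on the original pairs. It holds on the added pairs because $h$ is equal at the two ends of each edge. Since $h$ is not constant, relative polarity is not identified.

Hence $\mathsf A_{\mathrm G}(G_n)=s=\lfloor n/4\rfloor$. ∎
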